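\documentclass[twoside,leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{On Parallel Column-Row Matrix Multiplication:\\ A Simpler Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the {\sc CRoP} algorithm of Campagna, Kutzkov and Pagh, which hashes the entries of a matrix product to $k$ buckets and keeps a {\sc Space-Saving} summary with $\ell$ slots in each. Their main approximation theorem says that, for nonnegative matrices whose product is Zipfian with exponent $z\neq 1$, the heaviest entries are likely to be recorded. We give a simpler, self-contained proof. After all weights are capped at the threshold for being heavy, an entry can be missed only if one sum is large, so a single application of Markov's inequality suffices. The proof covers all $\ell\ge 2$. The original statement leaves this condition implicit, and we show that it is necessary. We also simplify the lemma behind the parallel speedup: a processor can list its share of an outer product within the same expected time by table lookup, without a sweep over sorted vectors.
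\end{abstract}

\section{Introduction}

A matrix product can be accumulated from a stream of outer products, each formed by a column of the left factor and a row of the right factor. The result may be far too large for one machine even if every vector in the stream is sparse. Campagna, Kutzkov and Pagh~\cite{CKP} address this by letting all processors read the stream, while a hash function decides which output positions each of them is responsible for. Their algorithm, {\sc CRoP}, needs no communication between processors. To save space it stores only a few candidate entries per hash bucket, selected by the {\sc Space-Saving} rule~\cite{MAE}.

The most substantial proof in~\cite{CKP} is that of Theorem~2, which guarantees that the heavy entries survive this selection when the inputs are nonnegative and the output weights follow a power law. We take this as the main theorem. Its proof treats the heavy and the light entries of a bucket as two sources of failure, bounds each separately, and then reconciles the resulting constraints.

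We show that the distinction is not needed. If $T$ is the threshold for being heavy, think of an entry of weight $w$ as demanding $\min(1,w/T)$ slots. A summary with $\ell$ slots cannot lose a heavy entry unless the total demand on it is at least $\ell$. Demand is additive, so its expectation under hashing is immediate, and for Zipfian weights it is bounded by one integral. This proves the theorem for every $\ell\ge2$. For $\ell=1$ the statement is false.

The authors of~\cite{CKP} regard the distribution of work among processors as their main algorithmic contribution, so we prove those guarantees as well. The effort there lies in listing the entries that belong to one processor, and for this we also give a simpler argument.

\section{Background}\label{sec:background}

\paragraph{Tail bounds for summaries.}
Berinde, Cormode, Indyk and Strauss~\cite{BCIS} showed that the error of {\sc Space-Saving} with $\ell$ slots is at most $R_j/(\ell-j)$ for every $j<\ell$, where $R_j$ is the total weight outside the $j$ heaviest items. Short proofs of bounds of this kind are given by Anderson et al.~\cite{And}, for a Misra--Gries summary, and by Mathieu and de Rougemont~\cite{MR}, who average over the smaller counters. Kutzkov~\cite{Kut} applies such a bound to matrix products, using one deterministic summary.

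These results concern a single summary. After hashing, both the number of heavy entries in a bucket and the remaining weight are random. The proof in~\cite{CKP} therefore considers two bad events: the bucket receives more than $\ell/2$ heavy entries, or it receives light entries of total weight at least $\ell T/2$. It applies Markov's inequality to each, takes a union bound, and solves two conditions on $k$ for $T$. A tail bound is then needed to conclude that nothing goes wrong outside these events. The split into heavy and light items is familiar from the analysis of sketches~\cite{CCF,CM}. We know of no later proof of the theorem, so this argument, completed by one of the short tail bound proofs, is our point of comparison.

\paragraph{Listing hashed entries.}
Amossen, Campagna and Pagh~\cite{ACP} list the pairs with small additive hash value by sorting both index sets and moving a pointer monotonically. Lemma~1 of~\cite{CKP} does the same for an arbitrary interval of hash values. Both rely on the expected running time of bucket sort for pairwise independent keys. Kutzkov and Pagh~\cite{KP} develop related methods for larger tuples.

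\section{Overview of contributions}

Our Lemma~\ref{lem:list} and Theorems~\ref{thm:load} and~\ref{thm:main} have the same numbers as their counterparts in~\cite{CKP}.

\begin{itemize}
\item We prove Theorem~\ref{thm:main} (nonnegative inputs, Zipfian product, $z\ne1$, $\ell\ge2$) from the definition of {\sc Space-Saving}. There is one bad event and one condition on the parameters. No tail bound or Chernoff bound is invoked. For $z<1$ the proof also removes the maximum from both the threshold and the number of repetitions stated in~\cite{CKP}.

\item We prove Lemma~\ref{lem:list} by grouping the indices of one vector into cells. This replaces the two sorts, their probabilistic analysis and the moving pointers by one expectation.

\item We show that Theorem~\ref{thm:main} fails for $\ell=1$ throughout the range $z>1/2$, $z\ne 1$ considered in~\cite{CKP}. Thus no valid case of the original theorem is lost.
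\end{itemize}

Our deterministic step, Lemma~\ref{lem:demand}, could also be derived from the tail bound of~\cite{BCIS}, and the invariant it starts from is due to Metwally, Agrawal and El Abbadi~\cite{MAE}. What we contribute is its additive form, its direct proof by concavity, and its use under hashing. Truncation before Markov's inequality and our estimate for a majority vote are standard devices, and so is the use of cells in range searching~\cite{BF}. The Chebyshev calculation for Theorem~\ref{thm:load} is that of~\cite{CKP}. We include it for completeness and do not claim to simplify it. We do not treat the {\sc Count-Sketch} bound that~\cite{CKP} quotes from~\cite{CCF}, or their separate space lower bound.

\section{Preliminaries}

\paragraph{Notation.}
Let $[n]=\{0,\dots,n-1\}$. For $n\times n$ matrices $A$ and $B$ we write $AB=\sum_{p\in[n]}a_pb_p$, where $a_p$ is a column of $A$ and $b_p$ a row of $B$. An \emph{entry} is a position $f=(i,j)$, and its \emph{weight} $w_f$ is the value of $AB$ there. The product is \emph{Zipfian} with parameters $C,z>0$ if its $d$ nonzero weights are $C/1^z,C/2^z,\dots,C/d^z$. A vector $a$ is given as the list of its $|a|$ nonzero coordinates. Hash evaluations and arithmetic operations take constant time.

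A random function into $[k]$ is \emph{pairwise independent} if its values at any two distinct points are independent and uniform. We choose two such functions $h_a,h_b:[n]\to[k]$, independently of each other and of the input, and put
\[
h(i,j)=\bigl(h_a(i)+h_b(j)\bigr)\bmod k .
\]
Then $h$ is pairwise independent too. Indeed, if two entries lie in different rows, fix $h_b$. Their hash values are then fixed shifts of two independent uniform values of $h_a$. If they lie in different columns, fix $h_a$ instead.

\paragraph{Frequent items mining.}
A {\sc Space-Saving} summary~\cite{MAE} has $\ell$ slots, initially empty, with counters $c_1,\dots,c_\ell$, initially zero. An update $(f,v)$ with $v>0$ selects the slot holding $f$ if there is one, and otherwise any slot with the smallest counter. It writes $f$ into that slot and adds $v$ to the counter. In particular, empty slots are used first. An entry is \emph{recorded} if some slot holds it. We write $c(f)$ for the counter of $f$ if $f$ is recorded, and for the smallest counter otherwise.

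\section{Our approach}

\paragraph{The algorithm.}
A run of {\sc CRoP}~\cite{CKP} has one summary for each bucket in $[k]$, and the buckets are divided into intervals, one per processor. When an outer product $ab$ arrives, each of its nonzero entries $(i,j)$ causes the update $\bigl((i,j),a(i)b(j)\bigr)$ in bucket $h(i,j)$. Our guarantees hold for every order of these updates, so it does not matter how a processor lists them.

\paragraph{Parallel processing of entries.}
A processor does not have to locate the ends of its interval exactly. It can scan slightly too far and discard the surplus.

\begin{lemma}\label{lem:list}
Let $L\subseteq[k]$ be an interval, and let $\mathcal{E}$ be the set of nonzero entries of $ab$ that $h$ maps into $L$. We can list $\mathcal{E}$ in time $O(|\mathcal{E}|)$ plus an overhead of expectation $O(|a|+|b|)$.
\end{lemma}

\begin{proof}
Assume $a,b\ne0$ and $L\ne\emptyset$. Cut $[k]$ into at most $|b|$ cells of $g=\lceil k/|b|\rceil$ consecutive values, the last possibly shorter. Store the indices $j$ with $b(j)\ne0$ in an array, grouped by the cell containing $h_b(j)$, and note where each group starts. By counting the group sizes first, this takes time $O(|b|)$.

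For each $i$ with $a(i)\neq0$ we want the indices $j$ for which $h_b(j)$ lies in the cyclic interval $I=(L-h_a(i))\bmod k$. The cells meeting $I$ occupy at most two segments of the array, which are found in constant time. Scan these segments and test each index. If $j$ is rejected, then $h_b(j)$ is outside $I$ but shares a cell with an endpoint of $I$. There are at most $2(g-1)<2k/|b|$ such values, and they depend only on $h_a(i)$. As $h_b(j)$ is uniform and independent of $h_a(i)$, the expected number of rejections for each $i$ is less than $2$.
\end{proof}

\paragraph{Parameters.}
As in~\cite{CKP}, the exponent $z\ne1$ is a constant, on which the constants in asymptotic notation may depend. The assumption $z>1/2$ made there is not needed for our upper bounds.

\section{Analysis}

\paragraph{Load balancing.}
By Lemma~\ref{lem:list}, the time a processor spends listing entries is determined by their number, apart from an expected overhead linear in the input. This number is concentrated.

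\begin{theorem}[\cite{CKP}]\label{thm:load}
Divide $[k]$ into $K$ intervals of equal size. Let $a,b$ be nonzero vectors, let $\lambda>0$, and suppose that $W=|a||b|/K$ is at least $(|a|+|b|)/\lambda^2$. Then the number $X$ of nonzero entries of $ab$ hashed to a given interval satisfies $\Pr[\,|X-W|\ge\lambda W\,]\le 1/(|a|+|b|)$.
\end{theorem}

\begin{proof}
As a sum of $|a||b|$ pairwise independent indicators of mean $1/K$, the variable $X$ has mean $W$ and variance at most $W$. Chebyshev's inequality gives the bound $1/(\lambda^2W)\le1/(|a|+|b|)$.
\end{proof}

\paragraph{Quality of estimates.}
Given a threshold $T>0$, call an entry \emph{heavy} if its weight is at least $T$, and define the \emph{demand} of a weight $w\ge0$ as
\[
\varphi(w)=\min(1,\,w/T).
\]

\begin{lemma}\label{lem:demand}
Suppose a summary with $\ell$ slots receives positive updates, of total weight $w_f$ for each entry $f$. If some heavy entry is not recorded at the end, then $\sum_f\varphi(w_f)\ge\ell$.
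\end{lemma}

\begin{proof}
In this proof let $w_f$ denote the weight received so far. The value $c(f)$ never decreases, because counters only grow and $f$ can be evicted only from a slot with the smallest counter. An update $(f,v)$ raises $c(f)$ by $v$. Hence $c(f)\ge w_f$ at all times, and since $\varphi$ is concave,
\[
\varphi(c(f)+v)-\varphi(c(f))\;\le\;\varphi(w_f+v)-\varphi(w_f).
\]
The two sides are the amounts by which the update $(f,v)$ increases $\sum_j\varphi(c_j)$ and $\sum_f\varphi(w_f)$. Both sums start at zero, so
\begin{equation}\label{eq:demand}
\sum_{j=1}^{\ell}\varphi(c_j)\;\le\;\sum_f\varphi(w_f).
\end{equation}
If a heavy entry $e$ is not recorded, every counter is at least $c(e)\ge w_e\ge T$, and the left side equals $\ell$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A,B$ be nonnegative $n\times n$ matrices such that $AB$ has $d$ nonzero entries and is Zipfian with parameters $C$ and $z\ne1$. Run {\sc CRoP} with $k$ buckets and $\ell\ge2$ slots per bucket, and let
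\[
T=\Bigl(\frac{32z}{z-1}\Bigr)^{z}\frac{C}{(\ell k)^z}\quad\text{if }z>1,
\qquad\qquad
T=\frac{32}{1-z}\cdot\frac{Cd^{1-z}}{\ell k}\quad\text{if }z<1.
\]
\begin{itemize}
\item Each entry of weight at least $T$ is recorded with probability at least $15/16$.
\item Let $0<\delta<1$. Make $t=\lceil\log_2(\ell k/\delta)\rceil$ independent runs and report the entries recorded in at least half of them. With probability at least $1-\delta$, all entries of weight at least $T$ are reported.
\end{itemize}
\end{theorem}

\begin{proof}
The threshold is chosen so that the total demand $N=\sum_f\varphi(w_f)$ is at most $\ell k/32$:
\[
N\;\le\;\int_0^d\min\Bigl(1,\frac{C}{Ts^z}\Bigr)\,\mathrm{d}s\;\le\;
\left\{\begin{array}{ll}
\frac{z}{z-1}\,(C/T)^{1/z}&\text{if }z>1\\[4pt]
\frac{1}{1-z}\,(C/T)\,d^{1-z}&\text{if }z<1
\end{array}\right\}
\;=\;\frac{\ell k}{32}.
\]
Here we extended the integral to infinity for $z>1$, and dropped the cap for $z<1$.

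Fix a heavy entry $e$, and let $S$ be the total demand of the other entries in its bucket. Each of them lands there with probability $1/k$, so $\E[S]\le N/k$. If $e$ is missed, then Lemma~\ref{lem:demand} gives $S\ge\ell-1\ge\ell/2$. By Markov's inequality,
\begin{equation}\label{eq:miss}
\Pr[e\text{ is missed}]\;\le\;\frac{2N}{\ell k}\;\le\;\frac1{16}.
\end{equation}

If $e$ is not reported, it is missed in some set of at least $t/2$ runs. There are at most $2^t$ such sets, so this has probability at most $2^t16^{-t/2}=2^{-t}\le\delta/(\ell k)$. Each heavy entry has demand $1$, so there are at most $N\le\ell k$ of them, and a union bound completes the proof.
\end{proof}

This contains both cases of Theorem~2 in~\cite{CKP}, which asks for success probability above $1/2$ in a single run. For $z>1$ that theorem has a threshold of order $C/(\ell k)^z$ and uses $O(\log(\ell k/\delta))$ runs, as we do. For $z<1$ its threshold and number of runs have order
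\[
\max\Bigl(\frac{C}{(\ell k)^z},\frac{Cd^{1-z}}{\ell k}\Bigr)
\qquad\text{and}\qquad
\log\frac{\max(\ell k,\,d/(\ell k))}{\delta},
\]
and in each maximum we need only one of the terms. Note also that the power law was used only to bound $N$. The first inequality in~\eqref{eq:miss} holds for all nonnegative inputs, all $T>0$ and all $\ell\ge2$.

\paragraph{A lower bound.}
With one slot, a bucket remembers only the last entry it received. The following shows that no choice of constants extends the theorem to this case.

\begin{proposition}\label{prop:one}
Fix $C>0$ and $z>1/2$, and let $\ell=1$. There are nonnegative $n\times n$ inputs with Zipfian product and bucket counts $k=k(n)$ such that, as $n\to\infty$, both $C/k^z$ and $Cd^{1-z}/k$ tend to zero, and so does the probability that the entry of weight $C$ is recorded in any of $O(\log n)$ runs.
\end{proposition}

\begin{proof}
Choose $\gamma$ with $\max(0,2-2z)<\gamma<1$ and put $k=\lceil n^\gamma\rceil$. Let $A$ be the identity, and fill $B$ with the $d=n^2$ Zipfian weights, placing $C$ at $(0,0)$. Both thresholds tend to zero by the choice of $\gamma$.

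The entry $(0,0)$ occurs only in the first outer product, and the later ones contain $m=n^2-n$ other entries. The number of these that land in a given bucket has mean $m/k$ and variance at most $m/k$. By Chebyshev's inequality it is zero with probability at most $k/m$. The entry $(0,0)$ survives only if this happens for some bucket, which has probability at most $k^2/m=O(n^{2\gamma-2})$. This tends to zero even after multiplication by $O(\log n)$.
\end{proof}

\end{document}
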